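# Noise Level Estimation in Partial Linear Models with Gaussian Design: Minimax Bounds and a Log-Log Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet thresholding in a partial linear model requires an estimate of the noise level. Gannaz (2007) removes the linear part by a QR decomposition and applies the median absolute deviation (MAD) to what is left. We ask how well any estimator can do. We assume Gaussian errors and a Gaussian design with $p$ covariates. Among the $m$ wavelet coefficients of the nonparametric part that are used, at most $k$ are nonzero, and they do not depend on the design. Put $q=m-p$ and $\kappa=(k/q)\log(m/k)$, and fix a small $\delta>0$. For $k\le m^{1/2-\delta}$, the minimax relative error has order $\min\{1,q^{-1/2}+\kappa\}$. For $m^{1/2+\delta}\le k\le m^{1-\delta}$, it is $\min\{1,(e^{2\kappa}-1)/\log^2m\}$, up to constants when $\kappa$ is bounded and up to a factor $O((\log\log m)^2)$ in general. Consequently, if $q=m^\gamma$ with $1/2<\gamma<1$, consistent estimation has a sharp threshold at $k=q\log\log m/\log(m/q)$. The upper bounds use an exhaustive search and the value of $k$. By comparison, the MAD after any QR decomposition has worst-case error at least of order $\min\{1,kp/m\}$.

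*Keywords*: Partly linear models, wavelet thresholding, variance estimation, outliers, minimax lower bounds, all-or-nothing phenomenon.

## 1. Introduction

Consider $n$ responses that follow the partial linear model (PLM) of Engle et al. (1986),
$$y_i=\mathbf X_i^T\beta+f(i/n)+u_i,\qquad i=1,\dots,n,\tag{1}$$
where $\beta\in\mathbb R^p$ and $f$ are unknown and the $u_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. Our aim is to estimate $\sigma^2$.

Gannaz (2007) observed that the few large wavelet coefficients of $f$ act as outliers in a linear model, and that soft thresholding then coincides with Huber's estimator; see also She and Owen (2011). Her threshold is proportional to $\sigma$. To estimate $\sigma$, she eliminates $\beta$ from the finest-level coefficients by a QR decomposition and takes the MAD of the remaining $q=m-p$ coordinates. Her Section 4.1 argues that this brings the problem back to that of ordinary nonparametric regression. We determine to what extent this is true.

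Without covariates the problem is well understood. Estimators based on the empirical characteristic function were studied by Cai and Jin (2010). For $k$ outliers among $m$ observations, Comminges et al. (2021) obtained the minimax rate
$$m^{-1/2}+\frac{k}{m\,(1+\log_+(k^2/m))}.$$
Kotekal and Gao (2024) allow an unknown intercept. Diakonikolas et al. (2026) study the estimation of $\beta$ under contaminated responses. We know of no earlier determination of the minimax risk for $\sigma^2$ in this model when $p$ grows freely with $m$.

Eliminating the design turns outlier removal into compressed sensing (Candès and Tao, 2005), so the literature on sparse regression is also relevant. In that literature, estimation errors grow exponentially once $\kappa=(k/q)\log(m/k)$ is large (Verzelen, 2012), and signals with equal nonzero entries show an all-or-nothing transition (Reeves, Xu and Zadik, 2019). For i.i.d. designs, the noise level and the signal-to-noise ratio can be estimated from second moments, with or without sparsity (Dicker, 2014; Verzelen and Gassiat, 2018). Those methods use the spread of the singular values of the design. The QR step produces exactly orthonormal rows, so they do not apply here.

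Our results assume a Gaussian design and exact sparsity, and they exclude the ranges $k=m^{1/2+o(1)}$ and $k=m^{1-o(1)}$. For $p\le m/2$ we find that the linear part costs only a constant factor, although the MAD does not attain this rate for large $p$ or $k$. The picture changes when $q$ is much smaller than $m$. If $q=m^\gamma$ with $\gamma<1/2$, consistency requires $\kappa\to0$. If $1/2<\gamma<1$, it remains possible for unbounded $\kappa$, and it ends at $\kappa=(1+o(1))\log\log m$.

The main new tool is Lemma 3. It shows that a sparse vector which cannot be located behaves like additional Gaussian noise, up to derivatives of order $\log m$ in a random direction. Its first step adapts the conditional second moment argument of Reeves, Xu and Zadik (2019). We combine it with moment-matching priors in the manner of Lepski, Nemirovski and Spokoiny (1999). Such priors, and characteristic function statistics, were brought to sparse regression by Carpentier and Verzelen (2021) for the purpose of testing sparsity.

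Section 2 sets up the model in the wavelet domain. Section 3 links the QR step to Gaussian measurements and describes the estimators. Section 4 gives the risk bounds. The assumptions are discussed, and all results are proved, in the Appendix.

## 2. The partly linear model in the wavelet domain

Apply an orthogonal discrete wavelet transform to (1) and keep $m$ of the coefficients. Gannaz keeps the $m=n/2$ finest ones. This gives
$$z=A\beta+\theta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_m),\tag{2}$$
where $A$ is $m\times p$ and $\theta$ holds the coefficients of $f$. We assume $1\le p<m$, $k\ge1$, and the following.

**(A1)** The rows of $A$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular, and are independent of $\varepsilon$.

**(A2)** The vector $\theta$ is deterministic and has at most $k$ nonzero entries.

The sizes of $\beta$ and $\theta$ are unrestricted. The minimax risk is
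$$\mathcal M=\inf_{\hat\sigma^2}\ \sup_{\beta,\ \sigma>0,\ \|\theta\|_0\le k}\ \mathbb E\min\Big\{1,\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\Big\},$$
where estimators are functions of $(A,z)$, possibly randomized. Throughout,
$$q=m-p,\qquad \ell=\log m,\qquad \kappa=\frac kq\log\frac mk .$$
Let $W$ denote the last $q$ columns of the orthogonal factor in a QR decomposition of $A$. Then $P=WW^T$ projects onto the orthogonal complement of the column space $\operatorname{col}A$.

## 3. QR residuals and Gaussian measurements

Consider a second experiment, in which one observes
$$G\quad\text{and}\quad w=Gv,\qquad v=\theta+\sigma\varepsilon,\tag{3}$$
where $G$ is a $q\times m$ matrix of independent standard normal entries. In compressed sensing this is the noise folding model (Arias-Castro and Eldar, 2011).

**Proposition 1.** *Assume (A1) and (A2). Every estimator in (3) yields an estimator in (2) with the same risk. Conversely, for every prior on $(\theta,\sigma)$ carried by $\{\|\theta\|_0\le k\}$, the Bayes risk in (3) is a lower bound for $\mathcal M$.*

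For small $k$ we use the least trimmed squares scale (Rousseeuw, 1984),
$$\tilde\sigma^2=\frac1q\min_{\|\vartheta\|_0\le k}\|P(z-\vartheta)\|^2 .$$
For $k>\sqrt m$ we work in (3) and proceed in four steps.

1. Put $q_2=\lfloor q/(2+\kappa)\rfloor$ and $q_1=\min\{q-q_2,\lfloor m/\ell\rfloor\}$. Take disjoint blocks $(G_1,w_1)$ and $(G_2,w_2)$ of $q_1$ and $q_2$ measurements.
2. Let $\hat T$ be the set of $k$ columns of $G_1$ whose span is closest to $w_1$.
3. Project $w_2$, and the columns of $G_2$ outside $\hat T$, onto the orthogonal complement of the columns of $G_2$ in $\hat T$. In an orthonormal basis of that complement, this gives $\bar w=\bar G\bar v$. Here $\bar v=v_{\hat T^c}$, and $\bar G$ has $d=q_2-k$ rows.
4. With $x=\bar G^T\bar w/\|\bar w\|$ and $\tau^2=\frac14\log(k^2/m)$, set
$$\Psi=\frac{e^{\tau^2/2}}m\sum_{i\notin\hat T}\cos(\tau x_i),\qquad \hat\sigma^2=-\frac{2\|\bar w\|^2\log\Psi}{\tau^2d^2}.$$

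We set $\hat\sigma^2=0$ if $\Psi\le0$ or $\min(q_1,q_2)\le k$.

Step 2 need not find the outliers. Its role is to reduce $\|\bar v\|^2$ to $O(m\sigma^2e^{2\kappa})$. Step 4 then measures the noise in the presence of the outliers that remain.

## 4. Asymptotic properties

**Theorem 1.** *Assume (A1) and (A2), and fix $\delta\in(0,1/4)$. There are constants $c,C>0$, depending only on $\delta$, such that the following hold.*

*(i) If $k\le m^{1/2-\delta}$, then*
$$c\min\{1,q^{-1/2}+\kappa\}\le\mathcal M\le C\min\{1,q^{-1/2}+\kappa\}.$$

*(ii) If $m^{1/2+\delta}\le k\le m^{1-\delta}$, then*
$$c\min\Big\{1,\frac{e^{2\kappa}-1}{\log^2m}\Big\}\le\mathcal M\le C\min\Big\{1,(1+\kappa)^2\,\frac{e^{2\kappa}-1}{\log^2m}\Big\}.$$

*The upper bounds are attained by $\tilde\sigma^2$ in (i) and by $\hat\sigma^2$ in (ii).*

The bounds in (ii) match up to constants when $\kappa$ is bounded, and the rate is then $k/(q\log m)$. Both are of constant order when $\kappa\ge\log\log m$, so their ratio is always $O((\log\log m)^2)$. For bounded $\kappa$, one outlier thus costs about $(\log m)/q$ in range (i), but only $1/(q\log m)$ in range (ii).

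Since $\mathcal M$ is nondecreasing in $k$, substitution in Theorem 1 gives the following.

**Corollary 1.** *Assume (A1) and (A2), and let $m\to\infty$.*

*(a) If $p\le m/2$, then $\mathcal M\asymp m^{-1/2}$ in range (i) and $\mathcal M\asymp k/(m\log m)$ in range (ii). These are the rates without covariates.*

*(b) If $q=m^{\gamma+o(1)}$ with $0<\gamma<1/2$, then $\mathcal M\to0$ if and only if $k=o(q/\log m)$.*

*(c) Let $q=m^{\gamma+o(1)}$ with $1/2<\gamma<1$, and let*
$$k\sim\alpha\,\frac{q\log\log m}{\log(m/q)}.$$
*If $0<\alpha<1$, then $\mathcal M=(\log m)^{-2(1-\alpha)+o(1)}$. If $\alpha>1$, then $\liminf\mathcal M>0$.*

The threshold in (c) comes from two effects. Outliers that cannot be located can raise the apparent noise variance by a factor of order $e^{2\kappa}$. The true variance can still be separated from the apparent one, to a relative precision of about $1/\log^2m$. These effects balance at $\kappa=\log\log m$.

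### 4.1 The MAD after a QR decomposition

Let $\hat\sigma_{\rm MAD}$ be the $\lceil q/2\rceil$-th smallest of the numbers $|(W^Tz)_j|$, divided by $\Phi^{-1}(3/4)\approx0.6745$.

**Proposition 2.** *Assume (A1) and (A2). However $W$ is chosen as a function of $A$, the maximal risk of $\hat\sigma_{\rm MAD}^2$ is at least $c\min\{1,kp/m\}$, for an absolute constant $c>0$.*

So for $p\le m/2$, in range (ii), the MAD loses a factor at least of order $p\log m$ as long as $kp\le m$. For $kp>m$ it is not uniformly consistent, while $\hat\sigma^2$ is.

## Conclusion

For a Gaussian design and in the two ranges of Theorem 1, removing the linear part leaves the minimax rate for the noise level unchanged as long as $p\le m/2$. With fewer residual degrees of freedom the rate changes, and for $q=m^\gamma$ with $1/2<\gamma<1$ we have located the exact point where consistency is lost.

Several questions remain. We have not closed the factor $(1+\kappa)^2$, nor treated $k=m^{1/2+o(1)}$ or $k=m^{1-o(1)}$. Our estimators need $k$ and search over all supports. We do not know whether the threshold of Corollary 1(c) can be reached in polynomial time.

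## Appendix

### Appendix A. Discussion of the assumptions

Assumption (A1) holds if $\mathbf X_i=\mathbf g(i/n)+\eta_i$, where the $\eta_i$ are i.i.d. centered Gaussian with nonsingular covariance and the retained wavelet coefficients of $\mathbf g$ vanish. Up to boundary effects, this is the design of Gannaz's first two simulations, where $\mathbf g$ is a polynomial of low degree.

Assumption (A2) describes a function whose fine-scale content is confined to a few singularities of arbitrary height. The hardest cases have large coefficients. If instead $q\to\infty$ and $\|\theta\|^2=o(q\sigma^2)$, the MAD is consistent. Proposition 2 therefore does not conflict with the good behavior that Gannaz reports. The upper bound in Theorem 1(ii) uses the fact that $\theta$ does not depend on $A$.

If the discarded coefficients of $f$ are unrestricted, the lower bounds also hold for estimators that use all $n$ observations. One gives those coefficients a diffuse Gaussian prior, as is done for $\beta$ in B.2.

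### Appendix B. Proofs of the main results

Constants $c,C$ depend only on $\delta$ and may change from line to line. In the proof of Theorem 1 we take $m$ large; bounded $m$ is covered by the bound $\mathcal M\ge cq^{-1/2}$ in (5). We put $L=\lceil\ell\rceil$. The density of $\mathcal N(0,VI_q)$ is $\phi_V$, and $\phi=\phi_1$.

#### B.1. Preliminary results

We use the following standard facts.

- **(F1)** $\mathbb P(\chi_j^2\le uj)\le(eu)^{j/2}$ and $\mathbb P(|\chi_j^2/j-1|>u)\le2e^{-ju^2/8}$ for $0<u\le1$.
- **(F2)** If $q\le m/8$ and $\Gamma$ is standard Gaussian with $q$ rows and at least $m-1$ columns, then $\Gamma\Gamma^T\succeq(m/4)I$ with probability at least $1-e^{-cm}$ (Davidson and Szarek, 2001).
- **(F3)** The Hermite polynomials satisfy $\mathbb EH_L^2=L!$ and $\mathbb EH_L^4\le9^L(L!)^2$ under $\mathcal N(0,1)$ (Janson, 1997).
- **(F4)** The total variation distance between $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma_1)$ is at most $\frac32\|\Sigma_1-I\|_F$ (Devroye, Mehrabian and Reddad, 2018).

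Suppose two priors on $k$-sparse vectors, with $\sigma^2=1$ and $\sigma^2=1+s$, give laws in (3) at total variation distance $\Delta$. The two losses of any estimate add up to at least $s/(1+s)$. Proposition 1 therefore gives
$$\mathcal M\ge\frac{s\,(1-\Delta)}{2(1+s)}.\tag{4}$$
Taking $\theta=0$ and $s=q^{-1/2}/3$, and using (F4), we get
$$\mathcal M\ge cq^{-1/2}.\tag{5}$$

**Lemma 1.** *Let $V$ be a Gaussian vector of dimension at most $m$ with covariance $\preceq I$, and let $F(\omega)=\sum_i\cos(\omega V_i)$. Then $\operatorname{Var}F(\omega)\le\omega^2m$, and*
$$\mathbb E\sup_{0\le\omega\le\Omega}|F(\omega)-\mathbb EF(\omega)|\le\Omega\big(\sqrt m+\Omega\,(\mathbb E\|V\|^2)^{1/2}\big).$$

*Proof.* The first claim is the Gaussian Poincaré inequality. The derivative of $F'(\omega)$ in $V_i$ is at most $1+\omega|V_i|$ in modulus. The same inequality therefore bounds the standard deviation of $F'(\omega)$ by $\sqrt m+\omega(\mathbb E\|V\|^2)^{1/2}$. Integrate over $[0,\Omega]$, noting that $F(0)$ is constant. ∎

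**Lemma 2.** *Let $0<\eta\le m^{-\delta}$, $B>0$ and $s=2\eta B^2/L^2$. There are random variables $Z_0,Z_1$ with $\mathbb P(Z_j\ne0)\le\eta$ and the following property. If $N\sim\mathcal N(0,s)$ is independent of $Z_0$, then $Z_0+N$ and $Z_1$ have the same moments up to order $L$, and their $L$-th absolute moments are at most $(CB)^L$.*

*Proof.* Let $Q$ be a polynomial of degree at most $L$. Bernstein's inequality, applied twice to $u\mapsto Q(B\sin u)$, gives $B^2|Q''(0)|\le L^2\sup_{[-B,B]}|Q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-B,B]$, of total variation at most $\eta$, such that
$$\int Q\,d\nu=\eta B^2Q''(0)/L^2\quad\text{for all such }Q.$$
Let $Z_1$ and $Z_0$ be compound Poisson with jump measures $\nu^+$ and $\nu^-$. Their $j$-th cumulants differ by $\int u^j\,d\nu(u)=s\mathbf 1_{\{j=2\}}$ for $j\le L$. This proves the matching of moments.

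Each $|Z_j|$ is stochastically dominated by $B\mathsf N$, with $\mathsf N$ Poisson of mean $\eta$. With $\lambda=\log(1/\eta)\ge\delta\ell$,
$$\mathbb E\mathsf N^L\le L!\,\lambda^{-L}\,\mathbb Ee^{\lambda\mathsf N}\le e\,(L/\lambda)^L\le C^L .$$
Finally, $\mathbb E|N|^L\le(sL)^{L/2}\le(2B)^L$. ∎

#### B.2. Proofs of Propositions 1 and 2

*Proposition 1.* Both $\operatorname{col}A$ and $\ker G$ are uniformly distributed subspaces of dimension $p$. Given $A$, draw $G$ from its conditional law given $\ker G=\operatorname{col}A$. Then $(G,Gz)$ has law (3).

Conversely, given $(G,w)$, draw $A$ from its conditional law given $\operatorname{col}A=\ker G$, and draw $\beta\sim\mathcal N(0,\Lambda^2I_p)$. We can compute $Pv$ from $(G,w)$, and hence $A\beta+Pv$. This differs from $A\beta+v$ by the shift $(I-P)v\in\operatorname{col}A$. Given $(A,v)$, the total variation distance between the two vectors tends to $0$ as $\Lambda\to\infty$. Dominated convergence proves the claim. ∎

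*Proposition 2.* Almost surely any $p$ rows of $A$ are linearly independent, so each column of $W$ has more than $p$ nonzero entries. Draw $k$ positions independently and uniformly, and put independent $\mathcal N(0,\Lambda^2)$ values of $\theta$ there. Let $K$ be the number of columns of $W$ whose support contains one of these positions. Then
$$\mathbb EK\ge q\big(1-(1-p/m)^k\big)\ge\tfrac q2\min\{1,kp/m\}.$$

As $\Lambda\to\infty$, those $K$ residuals tend to infinity in modulus. The others are i.i.d. $\mathcal N(0,\sigma^2)$. Put $h=\lceil q/2\rceil$. If $K>q-h$, the loss tends to $1$.

Otherwise $\hat\sigma_{\rm MAD}/\sigma$ tends to $F^{-1}(U)/F^{-1}(1/2)$, where $F$ is the half-normal distribution function and $U$ is the $h$-th smallest of $q-K$ uniform variables. Since $(F^{-1})'\ge1$ and $F^{-1}(1/2)<1$, the limiting loss is at least $|U-1/2|$. For $K\ge1$, its conditional expectation is at least
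$$\frac h{q-K+1}-\frac12\ge\frac{K-1}{2q}.$$
So the maximal risk is at least $\frac14\min\{1,kp/m\}-\frac1{2q}$. It is also at least $cq^{-1/2}$ by (5), whose constant is absolute. The two bounds together give the claim. ∎

#### B.3. Upper bounds

By equivariance we take $\sigma=1$. Let $S$ be a set of size $k$ containing the support of $\theta$.

##### B.3.1. The range $k\le m^{1/2-\delta}$

For $|T|=k$, let $\Pi_T$ project onto the span of $\{Pe_i:i\in S\cup T\}$, which has dimension at most $2k$. Then
$$\|P\varepsilon\|^2-\max_T\|\Pi_T\varepsilon\|^2\le q\tilde\sigma^2\le\|P\varepsilon\|^2 .$$
Since $\mathbb Ee^{\chi_j^2/4}=2^{j/2}$, the expected maximum is at most $4\log\big(2^k\binom mk\big)\le Cq\kappa$. As $\|P\varepsilon\|^2\sim\chi_q^2$, the risk is at most $C(q^{-1/2}+\kappa)$.

##### B.3.2. The range $m^{1/2+\delta}\le k\le m^{1-\delta}$

The bound is trivial if $\kappa>\log\ell$, so let $\kappa\le\log\ell$. Then $k/q\le\kappa/(\delta\ell)$, so $(2+\kappa)k/q\to0$. With $d_1=q_1-k$, we have for large $m$
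$$\frac1{d_1}\log\binom mk\le\kappa+2,\qquad d_1\ge k,\qquad \max\Big\{k,\frac q{2(2+\kappa)}\Big\}\le d\le\frac m2 .\tag{6}$$
For the first inequality, use $\log\binom mk\le q\kappa+k$. Either $q_1\ge q(1+\kappa)/(2+\kappa)$, and the left side is at most $\kappa+1+o(1)$, or $q_1=\lfloor m/\ell\rfloor$, and it tends to $0$.

*The first block.* Fix $v$ and $T$. The squared distance from $w_1$ to the span of the columns $T$ of $G_1$ is $\|v_{T^c}\|^2$ times a $\chi^2_{d_1}$ variable. By (F1) and a union bound, with probability at least $1-e^{-d_1}$ all these variables exceed $e^{-3}\binom mk^{-2/d_1}d_1$.

For $T=S$, the squared distance is at most $4md_1$, except with probability $Ce^{-cd_1}$. Since $\hat T$ is the minimizer, (6) gives the upper bound in
$$m/2\le\|\bar v\|^2\le Cme^{2\kappa}.\tag{7}$$
For the lower bound, $\bar v$ agrees with $\varepsilon$ on at least $m-2k$ coordinates. Apply (F1) and a union bound over the $e^{o(m)}$ sets of that size.

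*The second block.* The matrix $\bar G$ is standard Gaussian and independent of $(G_1,\varepsilon)$. Hence $D=\|\bar w\|^2/(d\|\bar v\|^2)$ has the law of $\chi_d^2/d$. Decomposing the rows of $\bar G$ along $\bar v$ shows that, given $(G_1,\varepsilon,\bar w)$,
$$x\sim\mathcal N\Big(b\bar v,\ I-\frac{\bar v\bar v^T}{\|\bar v\|^2}\Big),\qquad b=\frac{\|\bar w\|}{\|\bar v\|^2}.$$
Put $\omega=\tau b$, so that $\omega^2=\tau^2dD/\|\bar v\|^2$.

Let $P_1$ project onto the row space of $G_1$. Each diagonal entry of $P_1$ is distributed as $\chi^2_{q_1}/(\chi^2_{q_1}+\chi^2_{m-q_1})$, and $q_1\le m/\ell$. Let $\mathcal E$ be the event on which (7) holds and
$$\|\varepsilon\|^2\le2m,\qquad \tfrac12\le D\le2,\qquad \max_i(P_1)_{ii}\le4/\ell .$$
Then $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt m}$. Since $\delta\ell/2\le\tau^2\le\ell/4$, on $\mathcal E$ we have
$$c\,\frac{d\,\ell\,e^{-2\kappa}}m\le\omega^2\le2\tau^2 .\tag{8}$$

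Define $F(u)=\sum_{i\notin\hat T}\cos(uv_i)$ and $F_0(u)=\sum_{i=1}^m\cos(u\varepsilon_i)$. The conditional mean of $m\Psi$ is
$$\sum_{i\notin\hat T}\cos(\omega v_i)\exp\Big(\frac{\tau^2v_i^2}{2\|\bar v\|^2}\Big).$$
By convexity of the exponential, it differs from $F(\omega)$ by at most $e^{\tau^2/2}$. With Lemma 1, this gives
$$\mathbb E|m\Psi-F(\omega)|\le e^{\tau^2/2}(1+\tau\sqrt m).\tag{9}$$

*Comparison of $F$ with $me^{-u^2/2}$.* Let $\mathcal F$ be generated by $(G_1,w_1)$. It determines $\hat T$, and given $\mathcal F$ the vector $\varepsilon$ is Gaussian with covariance $I-P_1$.

The terms of $F$ and $F_0$ agree outside $S\cup\hat T$. There are at most $3k$ other terms, and each has conditional mean at most $\exp(-u^2(1-(P_1)_{ii})/2)$ in modulus. Thus on $\mathcal E$, for all $u^2\le2\tau^2$,
$$\big|\mathbb E[F(u)\mid\mathcal F]-\mathbb E[F_0(u)\mid\mathcal F]\big|\le3ek\,e^{-u^2/2}.\tag{10}$$

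Now apply Lemma 1, with $\Omega=\sqrt2\,\tau$, to the three processes
$$F-\mathbb E[F\mid\mathcal F],\qquad F_0-\mathbb E[F_0\mid\mathcal F],\qquad F_0-\mathbb EF_0 .$$
For the first one, restrict to the $\mathcal F$-measurable event $\{\|\theta_{\hat T^c}\|^2\le Cm\ell^2\}$, which contains $\mathcal E$ by (7). Each of the three suprema then has expectation at most $C\ell^2\sqrt m$ on $\mathcal E$. Note that $\mathbb EF_0(u)=me^{-u^2/2}$.

Write $\Psi=e^{-\omega^2/2}(1+\Xi)$. The preceding bounds and (8)–(10) show that $|\Xi|\le3ek/m+\Xi'$ on $\mathcal E$, where $\Xi'\ge0$ and
$$\mathbb E[\Xi'\mathbf 1_{\mathcal E}]\le\frac{C\ell^2e^{3\tau^2/2}}{\sqrt m}=C\ell^2\,\frac km\Big(\frac{\sqrt m}k\Big)^{1/4}\le\frac{Ck}{m\ell}.$$

*The risk.* On $\mathcal E\cap\{\Xi'\le1/4\}$ we have $|\Xi|\le1/2$ and
$$\hat\sigma^2=D^2\Big(1-\frac{2\log(1+\Xi)}{\omega^2}\Big).$$
There the loss is at most $C(|D-1|+|\Xi|/\omega^2)$. The complementary event has probability at most $Ck/(m\ell)$. By (8), the risk is at most
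$$C\Big(d^{-1/2}+\frac{ke^{2\kappa}}{d\ell}\Big)\le C'\,\frac{(1+\kappa)\,\kappa\,e^{2\kappa}}{\ell^2}.$$
Here we used $d^{-1/2}\le\sqrt m/d\le k/(d\ell)$, then (6) and $k/q\le\kappa/(\delta\ell)$. Since $\kappa e^{2\kappa}\le(1+\kappa)(e^{2\kappa}-1)$, the upper bound in (ii) follows. ∎

#### B.4. A sparse vector that acts as noise

Let $\vartheta$ be uniform on the vectors of $\mathbb R^{m-1}$ that have $k'$ entries equal to $\sqrt{R/k'}$ and all others zero. Denote this law by $\pi$. Let $\Gamma$ be a $q\times(m-1)$ standard Gaussian matrix and let $\xi,g\sim\mathcal N(0,I_q)$, all independent. Put $Y=\Gamma\vartheta+\xi$, and let $\mu_\Gamma$ be the density of $Y$ given $\Gamma$. We write $\partial_g$ for the derivative in direction $g$.

**Lemma 3.** *Let $m$ be large, $\sqrt m\le q\le m$, $1\le R\le\ell^2$ and $k'\le q/\sqrt\ell$. Suppose that*
$$k'\log(m/k')\ge q\big(\tfrac12\log(1+R)+2\big).\tag{11}$$
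*Then*
$$\mathbb E\|\partial_g^L\mu_\Gamma\|_1\le\sqrt{L!}\,(Cq/R)^{L/2}.$$

A Gaussian density of variance $R$ satisfies the same bound. Using the noise $\xi$ alone would only give it with $R=1$.

For the proof, draw $\vartheta'$ from the posterior given $(\Gamma,Y)$, independently of $\vartheta$, and put $\xi'=Y-\Gamma\vartheta'$. Like $\xi$, the vector $\xi'$ is standard normal.

##### B.4.1. The vectors $\xi$ and $\xi'$ are nearly orthogonal

Let $\mathcal B=\{|\langle\xi,\xi'\rangle|>3q/R\}$. We show that
$$\mathbb P(\mathcal B)\le Ce^{-\ell^2}.\tag{12}$$

Put $X=\Gamma\vartheta\sim\mathcal N(0,RI)$. Let $\mathcal G$ be the event that each of
$$\frac{\|\xi\|^2}q-1,\qquad\frac{\|X\|^2}{qR}-1,\qquad\frac{\langle X,\xi\rangle}{q\sqrt R}$$
is at most $\ell^{-10}$ in modulus. By (F1) and polarization, $\mathbb P(\mathcal G^c)\le e^{-\ell^2}$. Since $Y$ has conditional density $\mu_\Gamma$, the event $\{\mu_\Gamma(Y)<e^{-\ell^2}\phi_{1+R}(Y)\}$ has probability at most $e^{-\ell^2}$. Bayes' formula gives
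$$\mathbb P(\mathcal B)\le2e^{-\ell^2}+e^{\ell^2}\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\vartheta'}\pi(\vartheta')\,\frac{\phi(Y-\Gamma\vartheta')}{\phi_{1+R}(Y)}\,\mathbf 1_{\mathcal B}\Big].\tag{13}$$

Fix $\vartheta$ and $\vartheta'$. Put $\rho=\langle\vartheta,\vartheta'\rangle/R\in[0,1]$ and $V=1+R(1-\rho^2)$. Given $(X,\xi)$, the vector $\Gamma\vartheta'$ is $\mathcal N(\rho X,(V-1)I)$. Therefore
$$\mathbb E\big[\phi(Y-\Gamma\vartheta')\mathbf 1_{\mathcal B}\mid X,\xi\big]=\phi_V(Y-\rho X)\,\tilde{\mathbb P}(\mathcal B),$$
where, under $\tilde{\mathbb P}$, $\xi'\sim\mathcal N\big((Y-\rho X)/V,\ (1-1/V)I\big)$.

On $\mathcal G$, the squared norms of $Y-\rho X$ and $Y$ equal $q(1+(1-\rho)^2R)$ and $q(1+R)$, up to relative errors of at most $2\ell^{-10}$. Hence
$$\log\frac{\phi_V(Y-\rho X)}{\phi_{1+R}(Y)}\le\frac q2\Big[\log\frac{1+R}V+\frac{2\rho(1-\rho)R}V+4\ell^{-10}\Big].$$
Convexity gives $\log((1+R)/V)\le\rho^2\log(1+R)$, and $V\ge R(1-\rho)$. So
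$$\log\frac{\phi_V(Y-\rho X)}{\phi_{1+R}(Y)}\le\frac q2\big[\rho\log(1+R)+2\rho+4\ell^{-10}\big].\tag{14}$$

*Overlaps $\rho\ge\ell^{-7}$.* The $\pi$-probability that the two supports share $j=k'\rho$ points is at most
$$\binom{k'}j\Big(\frac{k'}{m-1}\Big)^j\le\Big(\frac{2ek'}{\rho m}\Big)^{k'\rho}.$$
We have $k'\log(2e/\rho)=o(q)$. By (11) and (14), this value of $\rho$ contributes at most
$$\exp\big(-q\rho(1-o(1))+2q\ell^{-10}\big)\le\exp(-q\ell^{-7}/2)$$
to the expectation in (13). There are at most $m$ such values.

*Overlaps $\rho<\ell^{-7}$.* The right side of (14) is at most $q\ell^{-6}$, and $V\ge R$. On $\mathcal G$, the variable $\langle\xi,\xi'\rangle$ is Gaussian under $\tilde{\mathbb P}$, with mean at most $2q/R$ in modulus and variance at most $2q$. Thus
$$\tilde{\mathbb P}(\mathcal B)\le2\exp\big(-q/(4R^2)\big)\le2\exp(-q\ell^{-4}/4).$$
These overlaps contribute at most $2\exp(q\ell^{-6}-q\ell^{-4}/4)$ in total.

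Since $q\ge\sqrt m$, both contributions are smaller than $e^{-2\ell^2}$. This proves (12).

##### B.4.2. The derivative bound

Write $\partial_g^L\phi(\xi)=\phi(\xi)h(g,\xi)$. Then
$$h(g,\xi)=\|g\|^LH_L\big(-\langle g,\xi\rangle/\|g\|\big),$$
which is $L!$ times the coefficient of $\zeta^L$ in $\exp(-\zeta\langle g,\xi\rangle-\zeta^2\|g\|^2/2)$. The ratio $\partial_g^L\mu_\Gamma(Y)/\mu_\Gamma(Y)$ is the posterior mean of $h(g,\xi)$. By Cauchy–Schwarz,
$$\big(\mathbb E\|\partial_g^L\mu_\Gamma\|_1\big)^2\le\mathbb E\big[h(g,\xi)h(g,\xi')\big].\tag{15}$$

Let $\mathcal H$ be the event that $\|\xi\|^2-q$, $\|\xi'\|^2-q$ and $\langle\xi,\xi'\rangle$ are all at most $3q/R$ in modulus. It does not involve $g$. By (12) and (F1), $\mathbb P(\mathcal H^c)\le Ce^{-\ell^2}$.

Averaging over $g$ alone, $\mathbb E_g[h(g,\xi)h(g,\xi')]$ is $(L!)^2$ times the coefficient of $\zeta^L\zeta'^L$ in
$$(1+\zeta^2+\zeta'^2)^{-q/2}\exp\Big(\frac{\zeta^2\|\xi\|^2+\zeta'^2\|\xi'\|^2+2\zeta\zeta'\langle\xi,\xi'\rangle}{2(1+\zeta^2+\zeta'^2)}\Big).$$
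On $\mathcal H$, for complex $\zeta,\zeta'$ of modulus $r\le1/2$, the logarithm of this function has modulus at most $C(qr^2/R+qr^4)$. Choose $r^2=LR/q$. Since $LR^2\le q$, the logarithm is at most $CL$ in modulus. Cauchy's estimate then gives, on $\mathcal H$,
$$\big|\mathbb E_g[h(g,\xi)h(g,\xi')]\big|\le(L!)^2e^{CL}r^{-2L}\le L!\,(Cq/R)^L .$$

For $\mathcal H^c$, use Hölder's inequality, (F3) and $\mathbb E\|g\|^{4L}\le(q+4L)^{2L}$. Its contribution to (15) is at most $L!\,(Cq)^L\,\mathbb P(\mathcal H^c)^{1/2}$. This is at most $L!\,(Cq/R)^L$, because $R^L\le e^{2L\log\ell}$. Lemma 3 follows. ∎

#### B.5. Lower bounds

##### B.5.1. The range $m^{1/2+\delta}\le k\le m^{1-\delta}$

Adding measurements to (3) can only decrease a Bayes risk. If $\kappa>\log\ell$, we may therefore raise $q$ to $\lceil k\log(m/k)/\log\ell\rceil\le m$. This brings $\kappa$ into $[\log\ell-1,\log\ell]$, where the asserted bound is of constant order. So assume $\kappa\le\log\ell$.

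*The priors.* Define $k_1$ and $R_0$ as follows.

- If $\kappa<5$, put $k_1=0$ and $R_0=1$.
- If $\kappa\ge5$, put $k_1=k-\lfloor k/\kappa\rfloor$ and $R_0=e^{2\kappa-8}$.

Let $\theta^*$ have $k_1$ entries equal to $(mR_0/(4k_1))^{1/2}$, at uniformly chosen positions, and zeros elsewhere. In the first case $\theta^*=0$.

Put $k_2=k-k_1$. Apply Lemma 2 with $\eta=k_2/(2m)$ and $B^2=c_0LmR_0/q$, where $c_0>0$ is a constant chosen below. Since $k/q\ge\kappa/\ell$,
$$s=\frac{c_0k_2R_0}{qL}\ge c\,\frac{e^{2\kappa}-1}{\ell^2}.\tag{16}$$
Let $\mathbf Z_0$ and $\mathbf Z_1$ be vectors of i.i.d. copies of $Z_0$ and $Z_1$, independent of $\theta^*$. We compare
$$(\theta,\sigma^2)=(\theta^*+\mathbf Z_0,\ 1+s)\qquad\text{with}\qquad(\theta,\sigma^2)=(\theta^*+\mathbf Z_1,\ 1).$$
By Chebyshev's inequality, each $\theta$ is $k$-sparse except with probability at most $2/k_2\to0$. Conditioning on sparsity thus changes the laws by $o(1)$ in total variation. By (4) and (16), it suffices to show that the two unconditioned laws of $(G,w)$ are at distance $o(1)$.

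*Changing one coordinate.* In both cases $v=\theta^*+\varepsilon+U$, where the $U_i$ are i.i.d. copies of $Z_0+N$ or of $Z_1$. We change the law of one $U_i$ at a time and bound each of the $m$ resulting distances.

For any smooth density $\mu$ with integrable derivatives, Taylor's formula and Lemma 2 give
$$\big\|\mathbb E\mu(\cdot-(Z_0+N)g)-\mathbb E\mu(\cdot-Z_1g)\big\|_1\le\frac{2(CB)^L}{L!}\,\|\partial_g^L\mu\|_1 .\tag{17}$$

Suppose first that $q\le m/8$. Let $g$ be the $i$-th column of $G$, and let $\Gamma$ consist of the other columns. Reveal $\theta_i^*$, $\varepsilon_i$ and all $U_j$ with $j\ne i$; this can only increase the distance. What remains of $w$ is
$$gU_i+\Gamma\theta^*_{-i}+\Gamma\varepsilon_{-i}.$$
On the event in (F2), given $\Gamma$, the last term is distributed as $(\sqrt m/2)\xi$ plus an independent Gaussian vector. Reveal that vector too. After division by $\sqrt m/2$, the observation is
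$$Y+\frac2{\sqrt m}\,U_i\,g,\qquad Y=\Gamma\vartheta+\xi,\qquad\vartheta=\frac2{\sqrt m}\,\theta^*_{-i}.$$

If $\kappa\ge5$, then given $\theta_i^*$ this is the setting of Lemma 3, with $k'\in\{k_1-1,k_1\}$ and $R=R_0k'/k_1\in[R_0/2,R_0]$. We check its conditions. We have $1\le R\le\ell^2$. From $\delta\ell k/\log\ell\le q$ we get $q\ge\sqrt m$ and $k'\le q/\sqrt\ell$. Condition (11) holds because
$$k'\log(m/k')\ge q(\kappa-1)-\ell\qquad\text{and}\qquad\tfrac12\log(1+R)+2\le\kappa-1.6 .$$
If $\kappa<5$, then $\mu_\Gamma=\phi$, and (F3) gives $\mathbb E\|\partial_g^L\phi\|_1\le\sqrt{L!}\,(2q)^{L/2}$.

In both cases, (17) and $L!\ge(L/e)^L$ bound the distance for one coordinate by
$$e^{-cm}+\frac{2(CB)^L}{\sqrt{L!}}\Big(\frac{Cq}{mR_0}\Big)^{L/2}\le e^{-cm}+2(C'c_0)^{L/2}.$$

Suppose now that $q>m/8$. Then $\kappa<5$, $\theta^*=0$ and $B^2\le8c_0L$. Reveal $v$ itself, and apply (17) in dimension one to the standard normal density. The distance for one coordinate is again at most $2(C'c_0)^{L/2}$.

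Choose $c_0=e^{-4}/C'$. Each of the $m$ distances is then $O(m^{-2})$, so their sum tends to $0$. This proves the lower bound in (ii). ∎

##### B.5.2. The range $k\le m^{1/2-\delta}$

If $q>m/8$, then $\kappa\le Cq^{-1/2}$ and (5) suffices. So let $q\le m/8$, and put $s=(\delta/8)\min\{1,\kappa\}$. Let $\theta^*$ have $k$ equal entries at uniformly chosen positions, with $\|\theta^*\|^2=ms$. We compare $(\theta,\sigma^2)=(\theta^*,1)$ with $(0,1+s)$.

As in B.5.1, on the event in (F2) we may replace the common noise $G\varepsilon$ by $(\sqrt m/2)\xi$. Put $R=4s$ and divide by $\sqrt m/2$. Given $G$, we must compare
$$\frac2{\sqrt m}\,G\theta^*+\xi\qquad\text{with}\qquad\mathcal N\big(0,\ I+R\,GG^T/m\big).$$
We show that both are close to $\mathcal N(0,(1+R)I)$, on average over $G$.

For the second law, (F4) bounds the expected distance by
$$CR\,\mathbb E\|GG^T/m-I\|_F\le CRq/\sqrt m\le Ck\ell/\sqrt m\to0.$$

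For the first law we use the second moment calculation familiar from sparse regression (Verzelen, 2012). Let $J$ be the number of points shared by two independent supports. Mehler's formula, applied to each of the $q$ rows, and then convexity give
$$1+\chi^2=\mathbb E\Big(1-\frac Jk\,\frac R{1+R}\Big)^{-q}\le\mathbb E(1+R)^{qJ/k}\le\mathbb E\,m^{\delta J/2}.$$
The hypergeometric variable $J$ is dominated in the convex order by a binomial $(k,k/m)$ variable (Hoeffding, 1963). The last expectation is therefore at most $\exp(k^2m^{\delta/2-1})$, which tends to $1$.

Thus $\Delta\to0$, and (4) gives $\mathcal M\ge c\min\{1,\kappa\}$. Together with (5), this completes the proof of Theorem 1. ∎
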